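# One Curve and One Linear Dependence: A Short Proof of the Tight Bounds for Embedding-based Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

The Minimal Embeddable Dimension (MED) is the least dimension in which $m$ elements can be placed so that every subset of at most $k$ of them is retrieved by some query vector. It is known to lie between $k-1$ and $2k$ for inner product and Euclidean distance, and between $k-1$ and $2k+1$ for cosine similarity. This note proves all six inequalities with two short arguments. One trigonometric identity gives the three upper bounds, with the same points and the same queries. One linear dependence gives the three lower bounds. No outside theorem is invoked, and no configuration is converted from one score to another. The resulting bounds, $\min\{k,m-1\}\le\mathrm{MED}\le 2k$ for every score, are slightly stronger than the original ones.

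## 1 Introduction

A retrieval system of the kind considered here stores vectors $\boldsymbol x_1,\dots,\boldsymbol x_m\in\mathbb R^d$. Given a query vector $\boldsymbol w$, it returns the elements with the highest scores $s(\boldsymbol x_j,\boldsymbol w)$. The main result of the source paper [MED, Theorems 3.2, 3.4 and 3.6] is that $d=\Theta(k)$ is necessary and sufficient for all answer sets of size at most $k$, under each of three scores. Table 1 gives the constants. Since the three rows nearly coincide, one may ask:

> Can **one** construction and **one** obstruction prove the bounds for **all three** scoring functions directly?

Table 1: Bounds on MED for $1\le k\le m$.

| Scoring function | Lower bound, [MED] | Upper bound, [MED] | Lower bound, Theorem 3.2 | Upper bound, Theorem 3.2 |
|---|---|---|---|---|
| Inner product | $k-1$ | $2k$ | $\min\{k,m-1\}$ | $2k$ |
| Cosine similarity | $k-1$ | $2k+1$ | $\min\{k,m-1\}$ | $2k$ |
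| Euclidean distance | $k-1$ | $2k$ | $\min\{k,m-1\}$ | $2k$ |

Weller et al. [2025] raised the dimension question for top-$k$ retrieval. Its inner-product case is closely tied to the sign-rank of sparse matrices [Alon et al., 1985]; see Bangachev et al. [2026] for this connection and for the role of margins.

The source paper quotes the neighborliness of cyclic polytopes and the VC dimensions of halfspaces and balls. It then transfers the inner-product bounds to the other two scores. Its later version [Wang et al., 2026] contains the simplest proof of the whole theorem that we know of. There, an explicit squared polynomial replaces the appeal to neighborliness, and Radon's theorem sharpens the inner-product case to $\min\{2k,m-1\}$. Both transfers and both quoted VC dimensions remain.

The ingredients of our proof are classical. The trigonometric moment curve and its neighborliness go back to Carathéodory [1911] and Gale [1963], and the product in Equation (2) is the standard certificate. Grivas et al. [2024] use this curve for multi-label classification in dimension $2k+1$. Closest to this note, Lo [2026, Proposition C.3] treats inner products of unit vectors by quoting the curve's neighborliness and Radon's theorem, so the cosine constant $2k$ is already implicit there. Wang et al. [2026] use equal norms to pass between scores in their random centroid construction. Our sign argument is the one behind the theorems of Radon [1921] and Wenocur & Dudley [1981].

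**Theoretical Contribution.** We combine these ideas into a self-contained proof of the whole theorem, with one paragraph for each direction. The transfers in the earlier proofs are needed only because the chosen points have unequal norms. Starting on a sphere removes them. Writing the three scores in a common form also reduces the three lower bounds to one computation. For the inner-product upper bound alone, our argument is about as long as the squared polynomial. The saving is in the other five inequalities.

Section 2 gives the definitions and the common form. Section 3 proves the theorem and compares the proofs. Section 4 recovers the source paper's centroid bounds, and Section 5 concludes. Appendix A records the exact constants. Neither Section 4 nor the appendix is needed for the main theorem.

## 2 Minimal Embeddable Dimension

Throughout, $1\le k\le m$ and $X=\{\boldsymbol x_1,\dots,\boldsymbol x_m\}\subset\mathbb R^d$. Answer sets are subsets of $[m]=\{1,\dots,m\}$. The score $s$ is one of

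$$
s_{\rm linear}(\boldsymbol x,\boldsymbol w)=\langle \boldsymbol x,\boldsymbol w\rangle,\qquad
s_{\cos}(\boldsymbol x,\boldsymbol w)=\frac{\langle \boldsymbol x,\boldsymbol w\rangle}{\|\boldsymbol x\|\,\|\boldsymbol w\|},\qquad
s_{\ell_2}(\boldsymbol x,\boldsymbol w)=-\|\boldsymbol x-\boldsymbol w\|.
$$

For cosine similarity, both vectors must be nonzero.

### 2.1 $k$-shatter problem

**Definition 2.1** ($k$-shattering). A query $\boldsymbol w$ *retrieves* $S\subseteq[m]$ if $s(\boldsymbol x_j,\boldsymbol w)>s(\boldsymbol x_l,\boldsymbol w)$ whenever $j\in S$ and $l\notin S$. The set $X$ is *$k$-shattered* if every $S$ with $|S|\le k$ is retrieved by some query.

As $X$ is finite, retrieval is equivalent to strict separation by a threshold, which is the form used in [MED]. Every query retrieves the empty set.

**Definition 2.2** (MED). $\mathrm{MED}(m,k;s)$ is the least $d$ for which $\mathbb R^d$ contains a $k$-shattered set of $m$ points.

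### 2.2 A common form of the scores

**Lemma 2.3.** *For a fixed query $\boldsymbol w$, each score orders the points exactly as the numbers*

$$
\langle \boldsymbol u_j,\boldsymbol w\rangle-h_j \tag{1}
$$

*do. Here $(\boldsymbol u_j,h_j)$ is $(\boldsymbol x_j,0)$ for inner product, $(\boldsymbol x_j/\|\boldsymbol x_j\|,0)$ for cosine, and $(\boldsymbol x_j,\|\boldsymbol x_j\|^2/2)$ for Euclidean distance. In particular, if the points have the same positive norm and $\boldsymbol w\ne0$, the three orders coincide.*

*Proof.* In the three cases, (1) equals $s_{\rm linear}$, $\ \|\boldsymbol w\|\,s_{\cos}$, and $\frac12(\|\boldsymbol w\|^2-\|\boldsymbol x_j-\boldsymbol w\|^2)$. $\square$

## 3 Tight Bounds for MED and Discussions

### 3.1 Tight bounds for all three scores

**Example 3.1** (Trigonometric moment curve). Every point of the curve

$$
\boldsymbol x(t)=(\cos t,\sin t,\cos 2t,\sin 2t,\dots,\cos kt,\sin kt)\in\mathbb R^{2k}
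$$

has norm $\sqrt k$.

**Theorem 3.2.** *For each of the three scores and all $1\le k\le m$,*

$$
k-1\le\min\{k,m-1\}\le \mathrm{MED}(m,k;s)\le 2k .
$$

*Proof.* **Upper bound.** Take the distinct points $\boldsymbol x_j=\boldsymbol x(t_j)$, where $t_j=2\pi j/m$. Let $1\le|S|\le k$. Each function $1-\cos(t-t_j)$ is a linear combination of $e^{-it},1,e^{it}$. A product of at most $k$ of them is therefore a real trigonometric polynomial of degree at most $k$. That is,

$$
\prod_{j\in S}\bigl(1-\cos(t-t_j)\bigr)=c-\langle \boldsymbol x(t),\boldsymbol w\rangle \tag{2}
$$

for some $c\in\mathbb R$ and $\boldsymbol w\in\mathbb R^{2k}$. The product is not constant, so $\boldsymbol w\ne0$. At $t=t_l$ it is zero if $l\in S$ and positive otherwise. Hence $\boldsymbol w$ retrieves $S$ by inner product. The points have equal norms, so by Lemma 2.3 it retrieves $S$ under all three scores.

**Lower bound.** Suppose $X\subset\mathbb R^d$ is $k$-shattered and $d<\min\{k,m-1\}$. Then $d+2\le m$, and the first $d+2$ vectors $(\boldsymbol u_j,1)\in\mathbb R^{d+1}$ are linearly dependent. So there are $\lambda_1,\dots,\lambda_{d+2}$, not all zero, with

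$$
\sum_j\lambda_j\boldsymbol u_j=0,\qquad \sum_j\lambda_j=0,\qquad \sum_j\lambda_jh_j\ge0,
$$

where the last condition is arranged by negating $\lambda$ if necessary. Put $S=\{j:\lambda_j>0\}$. Some $\lambda_j$ is negative, so $|S|\le d+1\le k$ and some $\boldsymbol w$ retrieves $S$. By Lemma 2.3, there is a threshold $b$ such that $\langle \boldsymbol u_j,\boldsymbol w\rangle-h_j-b$ is positive on $S$ and negative off $S$. Then

$$
0<\sum_j\lambda_j\bigl(\langle \boldsymbol u_j,\boldsymbol w\rangle-h_j-b\bigr)=-\sum_j\lambda_jh_j\le0, \tag{3}
$$

a contradiction. $\square$

### 3.2 Discussion on the simplification

Table 2: How each inequality is obtained.

| Bound | Wang et al. [2026] | This note |
|---|---|---|
| Upper, inner product | Squared polynomial | Equation (2) |
| Upper, Euclidean | Move the query far enough away for the margin to dominate differences in norm | Same points, same query |
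| Upper, cosine | Add a coordinate, normalize, and rebuild the query | Same points, same query |
| Lower, inner product | Monotonicity of MED, a lemma relating MED to VC dimension, and the quoted VC dimension of halfspaces | Equation (3) |
| Lower, Euclidean | The same two statements and the quoted VC dimension of balls | Equation (3) |
| Lower, cosine | Normalize and apply the inner-product bound | Equation (3) |

**What is removed.** The margin estimate, the distant query, the extra coordinate and the passage through VC dimension are all absent. Of the transfers, only the one-line Lemma 2.3 remains. The proof also treats every $k\le m$ directly, with no reduction to $k\le m/2$.

**What is assumed.** Beyond expanding products, the only fact used is that $d+2$ vectors in $\mathbb R^{d+1}$ are linearly dependent.

## 4 Upper Bounds of MED-C

In the centroid setting, each nonempty $S$ with $|S|\le k$ must be retrieved by $\boldsymbol c_S=|S|^{-1}\sum_{j\in S}\boldsymbol x_j$. The least dimension allowing this is $\text{MED-C}(m,k;s)$. For completeness we recover Theorems 4.1–4.3 of [MED]. The argument is the near-orthogonality argument of that paper and its later version. Using random signs in place of Gaussians makes the norms equal from the start.

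**Theorem 4.1.** *For $m\ge2$ and each of the three scores, $\text{MED-C}(m,k;s)\le\lceil16k^2\ln m\rceil$.*

*Proof.* Let $n=\lceil16k^2\ln m\rceil$ and $\tau=1/(2k)$. Draw the $\boldsymbol x_j$ independently and uniformly from $\{\pm1\}^n$. For $j\ne l$, the inner product $\langle \boldsymbol x_j,\boldsymbol x_l\rangle$ is a sum of $n$ independent uniform signs. Markov's inequality for $e^{\pm\tau\langle \boldsymbol x_j,\boldsymbol x_l\rangle}$ and the bound $\cosh\tau\le e^{\tau^2/2}$ give

$$
\Pr\bigl(|\langle \boldsymbol x_j,\boldsymbol x_l\rangle|\ge\tau n\bigr)\le2e^{-\tau^2n}(\cosh\tau)^n\le2e^{-n/(8k^2)}\le 2/m^2 .
$$

There are fewer than $m^2/2$ pairs, so some outcome has $|\langle \boldsymbol x_j,\boldsymbol x_l\rangle|<\tau n$ for all $j\ne l$. In particular, its points are distinct.

For $1\le|S|\le k$, the number $\langle \boldsymbol x_l,|S|\boldsymbol c_S\rangle$ is at least $n-(k-1)\tau n>n/2$ if $l\in S$. It is less than $k\tau n=n/2$ if $l\notin S$. Thus $\boldsymbol c_S$ is nonzero and retrieves $S$ by inner product. All norms equal $\sqrt n$, so Lemma 2.3 covers the other two scores. $\square$

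## 5 Conclusion and Future Work

The tight bounds on MED follow from Equations (2) and (3), and a single embedding in $\mathbb R^{2k}$ serves all three scores. Like the original theorem, the result concerns exact arithmetic and promises no margin independent of $m$. This note does not settle whether the factor $k^2$ in the centroid bound is necessary.

## A Additional Proofs

Equation (3) also yields the best possible lower bounds when $m>2k$. The inner-product value below is due to Wang et al. [2026], and the cosine value is implicit in Lo [2026]. The Euclidean value reflects the known neighborly Delaunay triangulations on the moment curve; see Seidel [1991] and Gonska & Ziegler [2011, Proposition 17].

**Proposition A.1.** *If $m\ge2k+1$, then MED equals $2k$ for inner product and cosine, and $2k-1$ for Euclidean distance.*

*Proof.* Suppose a $k$-shattered set exists in a dimension $d$ below the stated value. The vectors $(\boldsymbol u_j,1,h_j)$ span at most $d+1$ dimensions for the first two scores, where $h_j=0$, and at most $d+2$ for the third. In every case this is at most $2k$. So $2k+1$ of them have a nonzero linear dependence $\lambda$. After negating $\lambda$ if necessary, $S=\{j:\lambda_j>0\}$ has at most $k$ elements, and (3) gives a contradiction.

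By Theorem 3.2, only the Euclidean upper bound remains. Let $\boldsymbol y(t)=(t,t^2,\dots,t^{2k-1})$ and use the points $\boldsymbol y(1),\dots,\boldsymbol y(m)$. For $1\le|S|\le k$, divide $\|\boldsymbol y(t)\|^2$ by $D(t)=\prod_{j\in S}(t-j)^2$, and call the quotient $Q$. The remainder has degree at most $2k-1$, so it can be written as $c+2\langle \boldsymbol y(t),\boldsymbol w\rangle$. Hence

$$
\|\boldsymbol y(t)-\boldsymbol w\|^2=D(t)Q(t)+c+\|\boldsymbol w\|^2 .
$$

The quotient of $t^p$ by $t-a$ is $\sum_{r<p}a^{p-1-r}t^r$. Taking quotients by $t-a$ with $a>0$ therefore preserves nonnegative coefficients, so $Q$ has nonnegative coefficients. Also $Q\ne0$, because $\deg\|\boldsymbol y\|^2=4k-2\ge\deg D$. Thus $DQ$ vanishes on $S$ and is positive on $[m]\setminus S$, and $\boldsymbol w$ retrieves $S$. $\square$
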